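# Flat Meta-Minima Are Narrow Networks: Teacher Recovery by Sharp-MAML in Analytic Networks of Any Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp-MAML perturbs the initialization of model-agnostic meta learning (MAML) and then adapts it. We show that adaptation changes what is regularized. Single-level sharpness measures the norm of the network's Jacobian, whereas bilevel sharpness controls its rank. We study regression with analytic activations, inputs in dimension $d$ that have a density, and $n$ support points per task.

First, in a fully connected network of depth $L$ and any width, every interpolator of noiseless data that is flat in the bilevel sense equals the teacher, given $O(nd+Ln^2)$ query points. Such interpolators exist if the student contains a teacher with at most $n$ parameters. On a compact set of interpolators containing that teacher, Sharp-MAML selects them as its radius and proximal penalty vanish at suitable rates.

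Second, suppose that only a linear head reading all hidden units is adapted and perturbed, that weights are bounded, and that the tasks share a teacher with fewer than $n$ units. Then $O(nd+Ln^2)$ tasks with one query each give generalization to unseen tasks, at every width and every positive radius. MAML and its lower-level sharpness-aware variant can fail here with any number of tasks.

Both results are stable under small label noise. They concern global minimizers, and their stability constants are not explicit.

## 1 Introduction

MAML learns an initialization that can be adapted to a task from a small support set (Finn et al., 2017; Rajeswaran et al., 2019). When the network is large, its training objective has many global minimizers, and some of them merely memorize the training tasks. Abbas et al. (2022) proposed to choose among minimizers with sharpness-aware minimization (SAM; Foret et al., 2021). Their method, Sharp-MAML, improves few-shot accuracy over a wide range of perturbation radii.

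The reason for this is not settled. Their generalization bound treats the meta-loss as one more single-level loss, and it grows with the number of parameters. Single-level flatness is also an unreliable guide. It depends on the parametrization (Dinh et al., 2017), and flattest minimizers can overfit (Wen et al., 2023; Schliserman et al., 2025). This leads to the following question.

> **Does flatness in a bilevel problem force generalization where flatness in a single-level problem does not?**

We prove that it does for realizable regression with analytic networks, in the strong sense of exact recovery. A support set of size $n$ can undo a perturbation in at most $n$ directions. If the adapted model is insensitive to every perturbation, then the network can respond in at most $n$ directions on the data. We show that such a network is a narrow network in disguise, on unseen inputs as well.

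### 1.1 Our contributions

Unless stated otherwise, the activation is analytic and the data have a density.

**(C1) A flatness criterion that forces exact recovery in deep networks.** In a fully connected network, an interpolator whose Hessian has rank at most $n$ on $O(nd+Ln^2)$ noiseless samples equals the teacher (Theorem 1). No bound on the width or the weights is needed. Among near-interpolators in a compact set, the Sharp-MAML objective enforces this criterion and recovers any teacher in that set with at most $n$ parameters (Theorem 2).

**(C2) Few-shot generalization with a width-free number of tasks.** Let adaptation and perturbation act on a head that reads all hidden units, with bounded weights. This covers networks with one hidden layer. With $O(nd+Ln^2)$ tasks, the Sharp-MAML training loss bounds the error on unseen tasks, with no additive sampling term (Theorem 3).

**(C3) Limits of the alternatives.** In the setting of (C2), MAML and lower-level SAM have global minimizers with arbitrarily large test error. In the setting of (C1), single-level SAM can miss exact recovery with exponentially many samples where Sharp-MAML needs $O(d^2)$. The $n^2$ term in Theorem 1 is necessary.

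### 1.2 Technical challenges

A low-rank Jacobian does not obviously constrain the hidden layers. The backpropagated signal could vanish at the training points and hide a large memorizing subnetwork. We exclude this with Sard's theorem, which forces a low-rank interpolator to match the teacher's *input gradient* at most training points, although no gradients are observed.

Low rank on the sample must then be turned into low rank everywhere, without counting the student's parameters. We do this one layer at a time, so that only $n+1$ units on top of a narrow network are ever examined. For stability these steps need multiplicative errors, even when units nearly coincide. We obtain such errors from resolution of singularities.

### 1.3 Related work

Three lines of work are closest to ours.

**Flat minima and recovery.** Flat minima recover low-rank matrices and quadratic networks (Ding et al., 2024). They approximately minimize the nuclear norm in deep linear networks (Gatmiry et al., 2023). For two-layer networks the outcome depends on the architecture (Wen et al., 2023). SAM has been observed to lower feature rank (Andriushchenko et al., 2023), and feature spectra enter the generalization bounds of Suzuki et al. (2020) and Li and Xu (2026). We know of no earlier flatness criterion that provably gives exact recovery in nonlinear networks of arbitrary depth and width.

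**Identification of analytic models.** Sontag (2002) showed that a number of generic experiments linear in the parameter count identifies an analytic model. Our Lemma 2(b) is a form of his result. Cooper (2021) applied Sard's theorem to sets of interpolators. Zhang et al. (2025) prove recovery for overparameterized networks linearized at a representation of the teacher. Buzaglo et al. (2024) and Yoshida et al. (2025) study randomly drawn interpolators. Our statements are global and hold for every flat solution. We also borrow the factorization behind Watanabe's (2009) standard form and the maximal-volume method of Goreinov and Tyrtyshnikov (2001).

**Representation learning by MAML.** Saunshi et al. (2021) showed that the support–query split favors low-rank linear representations at the population level. Collins et al. (2022) and Yüksel et al. (2024) analyze training dynamics for linear representations. Aliakbarpour et al. (2024) show that very few samples per task suffice when the dimension of the representation is prescribed. Here the representation is nonlinear, its width is unrestricted, and the number of tasks is finite.

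## 2 Preliminaries and Motivations

### 2.1 Problem formulation of MAML

Inputs lie in $X=[-1,1]^d$, and $\|\cdot\|_X$ is the supremum norm on $X$. A network has $L$ hidden layers of arbitrary widths,
$$h_0(x)=x,\qquad h_l(x)=\sigma\big(U_lh_{l-1}(x)+b_l\big).$$
A *unit* is one coordinate of some $h_l$ with $l\ge1$. The network is *$B$-bounded* if each unit's incoming weights and bias have total $\ell_1$ norm at most $B$. A network is *padded* to larger widths by setting all new weights and biases to zero.

For a predictor $f_\theta$ and a dataset $\mathcal D$, let $\mathcal L(\theta;\mathcal D)=\frac12\sum_{(x,y)\in\mathcal D}(f_\theta(x)-y)^2$. Task $m\le M$ has a support set $\mathcal D_m$ of size $n$ and a query set $\mathcal D'_m$. In its proximal form, MAML minimizes $\sum_m\mathcal L(\theta_m^*(\theta);\mathcal D'_m)$, where
$$\theta^*_m(\theta)\in\arg\min_\vartheta\ \mathcal L(\vartheta;\mathcal D_m)+\frac{\|\vartheta-\theta\|^2}{2\beta}.$$
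Any choice of minimizer is allowed. All our sample sizes are expressed through
$$p=2(n+1)(d+1)+(L+1)(n+1)^2 .$$
We write $s_j(\cdot)$ for the $j$th largest singular value, taken to be zero if there is none.

### 2.2 Interpolation and single-level sharpness

If $\theta$ fits all support and query points, then $\theta_m^*(\theta)=\theta$ and the MAML loss is zero. So MAML cannot distinguish between interpolators.

SAM replaces a loss by its maximum over a ball of radius $\alpha$. At an interpolator with Jacobian $\bar J$ on the data, this maximum is $\frac12\alpha^2\|\bar J\|^2+O(\alpha^3)$. SAM therefore prefers a small Jacobian, which a memorizing network can achieve by saturating its units.

## 3 Sharp-MAML as Rank Minimization

### 3.1 Problem formulation of Sharp-MAML

The formulation of Abbas et al. (2022) is
$$\begin{aligned}
&\min_\theta\ F_\alpha(\theta)=\sup_{\|\epsilon\|\le\alpha}\sum_{m=1}^M\mathcal L\big(\theta_m^*(\theta+\epsilon);\mathcal D'_m\big),\\
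&\ \theta_m^*(\theta)\in\arg\min_\vartheta\max_{\|\epsilon_m\|\le\alpha_{\rm low}}\mathcal L(\vartheta+\epsilon_m;\mathcal D_m)+\frac{\|\vartheta-\theta\|^2}{2\beta}.
\end{aligned}\tag{P}$$
The variant Sharp-MAML$_{\rm up}$ has $\alpha>0=\alpha_{\rm low}$, and Sharp-MAML$_{\rm low}$ has $\alpha_{\rm low}>0=\alpha$. Until Section 5 we consider the former, in two settings.

**(a) Full adaptation.** The predictor is the ordinary fully connected network $f_\theta=a^\top h_L+b$. All parameters are perturbed and adapted.

**(b) Head adaptation.** The predictor is $f_\theta=a^\top h$, where $h=(h_1,\dots,h_L)$ lists all $W$ hidden units. Only $a$ is perturbed and adapted, and the outer minimization also learns the hidden layers. Adapting only the head is the ANIL variant of MAML (Raghu et al., 2020).

We address three questions.

**Q1.** What does the upper-level perturbation penalize?

**Q2.** Does this penalty identify the truth, however large the network is?

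**Q3.** Could a lower-level or single-level perturbation do the same?

### 3.2 What the upper-level perturbation measures

Consider full adaptation with one task. Let $J$ and $J'$ have the rows $\nabla_\theta f_\theta(x)^\top$ for the support and query inputs, and let $\bar J$ stack them. For a compact parameter set $\Theta$, let $\Theta_\nu$ consist of those $\theta\in\Theta$ that fit every label within $\nu$.

**Lemma 1.** *Fix the inputs and $\Theta$, and let $\sigma$ be smooth. Uniformly over $\beta\ge1$, $0<\alpha\le\beta^{-2}$, $0\le\nu\le\alpha$ and $\theta\in\Theta_\nu$,*
$$\frac{\sqrt{2F_\alpha(\theta)}}{\alpha}=\big\|J'(I+\beta J^\top J)^{-1}\big\|+O\Big(\alpha\beta^2+\frac{\nu\sqrt\beta}{\alpha}\Big).$$
*Moreover, $\|J'(I+\beta J^\top J)^{-1}\|\ge s_{n+1}(\bar J)$.*

The proof is in Appendix A. Single-level SAM penalizes $s_1(\bar J)$, while Sharp-MAML controls $s_{n+1}(\bar J)$.

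The leading term tends to zero as $\beta\to\infty$ exactly when $\ker J\subseteq\ker J'$. We call an interpolator with this property **meta-flat**. Its Hessian $\bar J^\top\bar J$ has rank at most $n$. Meta-flatness is unchanged by any smooth change of coordinates, so the objection of Dinh et al. (2017) does not apply to it.

## 4 Theoretical Analysis of Sharp-MAML

**Assumption 1 (Analytic activation).** The function $\sigma$ is real analytic on $\mathbb R$.

This covers tanh, the logistic function, softplus, GELU, SiLU and polynomials.

### 4.1 Recovery analysis

We begin with full adaptation, where one task is enough.

**Assumption 2 (One task).** There are $n$ support and $n'>p$ query inputs. All $N=n+n'$ inputs are drawn independently from a density on $X$. The teacher $f^*$ is a nonconstant analytic function on $\mathbb R^d$, and $|y_i-f^*(x_i)|\le\nu$.

**Theorem 1.** *Under Assumptions 1–2, the following holds almost surely. For all widths and every compact parameter set $\Theta$, there is $C<\infty$, depending on $\Theta$ and the inputs, such that*
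$$\|f_\theta-f^*\|_X\le C\Big(s_{n+1}(\bar J(\theta))+\max_i|f_\theta(x_i)-f^*(x_i)|\Big)\qquad\text{for all }\theta\in\Theta .$$
*In particular, if $\nu=0$, every interpolator whose Hessian has rank at most $n$ satisfies $f_\theta=f^*$, whatever its widths and weights. This includes every meta-flat interpolator.*

For fixed $d$ and $L$, an interpolator of $N$ samples is therefore either exactly right or has Hessian rank $\Omega(\sqrt N)$. The next result shows that Sharp-MAML takes the first alternative.

**Theorem 2.** *Under Assumptions 1–2, let $f^*$ be a network of depth $L$ with at most $n$ parameters. Let $\theta^\circ$ be this network padded to the student's widths. Almost surely, $\ker J(\theta^\circ)\subseteq\ker J'(\theta^\circ)$, and for every compact $\Theta\ni\theta^\circ$ there is $C<\infty$, depending on $\Theta$ and the inputs, with the following property.*

*If $\beta\ge1$, $0<\alpha\le\beta^{-2}$ and $\nu\le\alpha$, then every $\hat\theta\in\Theta_\nu$ with $F_\alpha(\hat\theta)\le F_\alpha(\theta^\circ)$ satisfies*
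$$\|f_{\hat\theta}-f^*\|_X\le C\Big(\frac1\beta+\alpha\beta^2+\frac{\nu\sqrt\beta}{\alpha}\Big).$$
*This applies to every minimizer of (P) over $\Theta_\nu$.*

With noiseless labels and $\alpha=\beta^{-3}$, the error is $O(1/\beta)$ on a fixed sample whose size does not depend on the student. With small noise, the further choice $\beta=\nu^{-2/9}$ gives error $O(\nu^{2/9})$.

**ReLU networks.** A ReLU unit can be inactive on the sample and active elsewhere, so the conclusion must be weakened for this activation. It survives after pruning, with an explicit rate.

**Proposition 1.** *Let $\sigma$ be the ReLU, and let $f^*$ be a ReLU network with $\nabla f^*\ne0$ almost everywhere. Draw $N\ge2$ inputs independently from a density, with noiseless labels. With probability at least $1-\delta$, every interpolator with no zero pre-activation on the sample and $\operatorname{rank}\bar J\le n$ can be pruned to a network $\hat f$ of width $n$ with*
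$$\Pr_x\big[\hat f(x)\neq f^*(x)\big]\le C\,\frac{pL\log p\,\log N+\log(1/\delta)}{N}.$$
*The constant $C$ is universal, and the pruning uses only the network and the inputs.*

The three results are proved in Appendix C.

### 4.2 Generalization analysis

Theorem 2 needs as many shots as the teacher has parameters. With head adaptation, the number of shots only has to exceed the number of its units, and the tasks may all be different.

**Assumption 3 (Few-shot tasks).** The teacher is a $B$-bounded network of depth $L$ with fewer than $n$ hidden units, and $\psi$ lists $r$ of them. An episode is $\tau=(\omega,x_1,\dots,x_{n+1})\in[-1,1]^r\times X^{n+1}$, where $x_{n+1}$ is the only query. Its labels are any numbers with $|y_i-\omega^\top\psi(x_i)|\le\nu\le1$. The $M$ training episodes are drawn independently from a density. Test episodes are drawn from a possibly different density.

Call $\theta$ *admissible* if its hidden layers are $B$-bounded and its head satisfies $\|a\|\le R$, for a fixed $R>0$. Let $\operatorname{err}(\theta;\tau)$ be the query prediction after adaptation minus the query label.

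**Theorem 3.** *Under Assumptions 1 and 3, let $M>p$ and $\delta\in(0,1)$. There is a constant $C$, independent of the widths and of $\alpha,\beta,\nu$, such that the following holds with probability at least $1-\delta$ over the training episodes, simultaneously for all widths, $\alpha>0$ and $\beta\ge1$.*

*(a) For every admissible $\theta$, with probability at least $1-\delta$ over a test episode,*
$$\min\{1,|\operatorname{err}(\theta;\tau)|\}\le C\Big[\Big(1+\frac{\sqrt{W\beta}}{\alpha}\Big)\sqrt{F_\alpha(\theta)}+\nu+\frac1{\sqrt\beta}\Big].$$

*(b) If every layer is at least as wide as the teacher's, some admissible $\theta$ has*
$$\sqrt{F_\alpha(\theta)}\le C\Big(\frac{1+\alpha}{\beta}+\nu\Big).$$

The proof is in Appendix D. The constant depends on $n,d,L,B,R,\sigma,M,\delta$, the teacher and the two densities.

**Choice of the radius.** If $\nu=0$, then for every fixed $\alpha>0$ all global minimizers have test error $O(\sqrt{W/\beta})$. With noise, taking $\alpha=\sqrt{W\beta}$ and $\beta\ge W/\nu^2$ gives error $O(\nu)$ at any width. So the width affects how weak the proximal penalty should be, but not how many tasks are needed.

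**The number of tasks.** For one hidden layer and $n\le d$, the order $p=O(nd)$ is necessary for identification. Take $\sigma=\tanh$ and $r=n-1$, and fix generic inputs. The $M(r+2)$ labels depend continuously on $r(d+1)+Mr$ unknowns. If $M<r(d+1)/2$, this map is not injective on any open set, by invariance of domain. Near a generic point the hidden layer and the labels determine the vectors $\omega_m$. Hence two different nearby teachers explain the same data.

## 5 Sharp-MAML versus Its Baselines

We now turn to Q3. The proofs are in Appendix E. The first result shows that the perturbation in Theorem 3 cannot be moved to the lower level.

**Proposition 2 (MAML and Sharp-MAML$_{\rm low}$).** *Under Assumptions 1 and 3, let $L=1$, $\nu=0$, $B>0$, and let $\sigma$ not be a polynomial. Fix $\alpha=0$ and any $M$, $\beta$, $\alpha_{\rm low}\ge0$, $t>0$ and $\delta>0$. Almost surely, some admissible network has zero objective in (P) and has $|\operatorname{err}|>t$ with probability at least $1-\delta$ on a test episode.*

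The second shows that the perturbation in Theorem 2 must be followed by adaptation.

**Proposition 3 (Single-level SAM).** *Let $\sigma$ be logistic and $f^*(x)=\sigma(x^{(1)})$. Draw $N\ge32$ uniform inputs with noiseless labels, and use one hidden layer of width $N$. With probability at least $1-N^2e^{-d/72}$, the following holds for every sufficiently large ball $\Theta$ centered at the origin. There is $c>0$ such that, for all small $\alpha$, every minimizer of the SAM loss over $\Theta_0$ has $\|f_\theta-f^*\|_X\ge c$.*

On this instance, Theorem 2 applies with $n=d+3$ and $N=O(d^2)$. The separation concerns exact recovery, since $c$ may be small.

The third shows that rank $\sqrt N$ is the true threshold for overfitting in deep networks.

**Proposition 4 (Tightness).** *Let $d\ge2$, $L=3$, $\sigma=\tanh$ and $f^*(x)=\sigma(\sigma(\sigma(x^{(1)})))$. For any $N$ inputs, there are interpolators with arbitrarily large $\|f_\theta-f^*\|_X$ and Hessian rank at most $d+13+7\lceil\sqrt{N+1}\rceil$.*

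## 6 Conclusions

Perturbing an initialization before adaptation bounds the rank of the model's response. For analytic networks and data with a density, this makes a network of any width behave like one of width $n$. In realizable regression it yields exact recovery and few-shot generalization, from sample sizes that depend on the depth but not on the width.

The results describe the objective (P). They do not show that a gradient method reaches its minimizers. The constants in Theorems 1–3 come from compactness and may be very large. Theorem 2 restricts the minimization to near-interpolators, and Theorem 3 needs a head that reads every layer.

# Supplementary Material

The constant $C$ may change from line to line, keeping the dependence stated in each result.

## A Proof of Lemma 1

Let $\mathbf r(\cdot)$ be the vector of support residuals. Fix $\|\epsilon\|\le\alpha$, let $\vartheta$ be a lower-level solution at $\theta+\epsilon$, and put $u=\vartheta-\theta$. Comparison with the candidate $\theta+\epsilon$ gives
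$$\|u-\epsilon\|^2\le\beta\|\mathbf r(\theta+\epsilon)\|^2\le C\beta\alpha^2 .$$
So $\|u\|\le C\alpha\sqrt\beta$, and $\vartheta$ stays in a fixed compact set.

Stationarity reads $u-\epsilon+\beta J(\vartheta)^\top\mathbf r(\vartheta)=0$. Expanding at $\theta$,
$$(I+\beta J^\top J)u=\epsilon-\beta J^\top\mathbf r(\theta)+O(\alpha^2\beta^2).$$
We have $\|(I+\beta J^\top J)^{-1}\beta J^\top\|\le\sqrt\beta$. The query residual at $\vartheta$ is therefore
$$J'(I+\beta J^\top J)^{-1}\epsilon+O(\nu\sqrt\beta+\alpha^2\beta^2).$$
Taking the supremum of its norm over $\epsilon$ proves the expansion.

For $u\in\ker J$ we have $\|\bar Ju\|=\|J'(I+\beta J^\top J)^{-1}u\|$. Since $\ker J$ has codimension at most $n$, the Courant–Fischer theorem gives the second claim. ∎

## B Three Tools

### B.1 Generic samples

**Lemma 2.** *Let $O\subseteq\mathbb R^q$ be open. Each statement holds for almost every $(\tau_1,\dots,\tau_M)\in(\mathbb R^k)^M$, simultaneously for all $u\in O$.*

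*(a) Let $g_1,\dots,g_M$ be smooth on $O\times\mathbb R^k$. The vectors $\nabla_ug_m(u,\tau_m)$, over those $m$ with $g_m(u,\tau_m)=0$ and $\nabla_\tau g_m(u,\tau_m)\ne0$, are linearly independent.*

*(b) Let $g$ be analytic on $O\times\mathbb R^k$ and let $M>q$. If $g(u,\tau_m)=0$ for all $m$, then $g(u,\cdot)\equiv0$.*

*Proof.* (a) Fix an index set $S$. The conditions $g_m=0$ and $\nabla_\tau g_m\ne0$ for $m\in S$ define a smooth submanifold of $O\times(\mathbb R^k)^M$. By Sard's theorem, almost every tuple is a regular value of its projection to $(\mathbb R^k)^M$.

At a point above a regular value, every direction $\dot\tau$ has a direction $\dot u$ with
$$\nabla_ug_m^\top\dot u=-\nabla_\tau g_m^\top\dot\tau_m\qquad(m\in S).$$
The right sides range over all of $\mathbb R^S$, so the vectors $\nabla_ug_m$ are independent. There are finitely many sets $S$.

(b) If $g(u,\cdot)\not\equiv0$, it vanishes to finite order at each $\tau_m$. So some partial derivative $g_m$ of $g$ in $\tau$, possibly of order zero, vanishes at $(u,\tau_m)$ and has a nonzero $\tau$-gradient there. Apply (a) to each of the countably many choices of derivatives. It gives $M>q$ independent vectors in $\mathbb R^q$, a contradiction. ∎

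### B.2 A sampling inequality

We use Hironaka's theorem in the form given by Atiyah (1970). Let $K\not\equiv0$ be analytic on $\mathbb R^q$. Every point has a neighborhood onto which some $q$-dimensional analytic manifold is mapped by a proper analytic map $\pi$, with the following property. In suitable coordinates centered at any point of the manifold, $K\circ\pi$ is a monomial times a nonvanishing analytic function.

**Lemma 3.** *Let $g$ be analytic on $\mathbb R^q\times\mathbb R^k$, and let $\mathcal U\subset\mathbb R^q$ be compact. Put $T=[-1,1]^k$ and $\|g_u\|=\sup_T|g(u,\cdot)|$. Let $\tau,\tau_1,\tau_2,\dots$ be drawn independently from a density on $T$.*

*(a) If $M>q$, there is an almost surely finite $C$ such that $\|g_u\|\le C\max_{m\le M}|g(u,\tau_m)|$ for all $u\in\mathcal U$.*

*(b) For each $\delta>0$ there is $C$ such that $\Pr[\|g_u\|\le C|g(u,\tau)|]\ge1-\delta$ for all $u\in\mathcal U$.*

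*Proof.* The function $K(u)=\int_Tg(u,\tau)^2d\tau$ is analytic, and we may assume $K\not\equiv0$. By properness and compactness, $\mathcal U$ is covered by the images of finitely many closed coordinate cubes $\mathcal Q$. Each has a slightly larger open cube on which $K(\pi(v))=v^{2\mu}e(v)$, for a multi-index $\mu$ and an analytic $e>0$. The exponents are even because $K\ge0$. It suffices to treat one cube.

If $\mu_i>0$, then $g(\pi(v),\tau)$ vanishes for $v_i=0$ and $\tau\in T$, hence for $v_i=0$ and all $\tau$. Its quotient by $v_i$ is therefore analytic. Repeating this gives
$$g(\pi(v),\tau)=v^\mu\,\tilde g(v,\tau),\qquad\int_T\tilde g(v,\tau)^2d\tau=e(v)>0 .$$
The factor $v^\mu$ is common to both sides of the claimed inequalities, and $\tilde g$ is bounded on $\mathcal Q\times T$. So we only need lower bounds on $|\tilde g|$.

For (a), no $\tilde g(v,\cdot)$ is identically zero. By Lemma 2(b), the functions $\tilde g(\cdot,\tau_m)$ almost surely have no common zero. Hence $\min_{v\in\mathcal Q}\max_m|\tilde g(v,\tau_m)|>0$.

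For (b), suppose $\Pr[|\tilde g(v_j,\tau)|\le1/j]>\delta$ for a sequence $v_j\in\mathcal Q$. A limit point $v$ then has $\Pr[\tilde g(v,\tau)=0]\ge\delta$. This is impossible for a nonzero analytic function. ∎

### B.3 Compression

Fix $B$. A *trunk* is a network with $L-1$ hidden layers of width $n$ and parameters in $[-B,B]$. An *attached unit* is a further unit, with parameters in $[-B,B]$, that reads either the input or one layer of the trunk.

A trunk with $n+1$ attached units has at most $p-(n+1)^2$ parameters. There are finitely many choices of the layers that these units read. We apply Lemma 3 to each choice without further comment.

A *block* is a tuple $(x_1,\dots,x_{n+1})\in X^{n+1}$. Let $\mathcal B$ be a finite family of blocks.

- The family is *$C_0$-norming* if, for all $\phi_1,\dots,\phi_{n+1}$ attached to a common trunk, the supremum of $|\det[\phi_j(x_i)]|$ over all blocks is at most $C_0$ times its maximum over $\mathcal B$.
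- A set of functions is *$s$-degenerate* if each block in $\mathcal B$ has a unit vector $v$ with $|\sum_iv_i\phi(x_i)|\le s$ for every $\phi$ in the set.

**Lemma 4.** *Let $\mathcal B$ be $C_0$-norming. Consider a $B$-bounded network in which each layer is $s$-degenerate, and let $\mathcal H$ be an $s$-degenerate set of its units. There are $\phi_1,\dots,\phi_n$, attached to a common trunk, such that each member of $\mathcal H$ is within $Cs$ in $\|\cdot\|_X$ of some $\sum_j\gamma_j\phi_j$ with $|\gamma_j|\le1$. The constant depends only on $C_0,n,d,L,B,\sigma$.*

*Proof.* **Selection.** Let $\mathcal F$ be a finite $t$-degenerate set of units attached to one trunk. We claim that $n$ of its members, with repetitions allowed, approximate every member within $Ct$, using coefficients in $[-1,1]$.

Let $q=\min\{n,\dim\operatorname{span}\mathcal F\}$. The case $q=0$ is trivial. Otherwise choose $q$ members and $q$ points of $X$ that maximize the absolute determinant of the evaluation matrix, and call the maximum $V>0$. Interpolate $\phi\in\mathcal F$ at the chosen points by the chosen members. By Cramer's rule and maximality, the coefficients lie in $[-1,1]$.

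The interpolation error at $x$ is $\pm\Delta/V$, where $\Delta$ is the determinant bordered by $\phi$ and $x$. If $q<n$, then $\Delta=0$.

If $q=n$, evaluate the same $n+1$ functions on a block of $\mathcal B$. Multiply on the left by an orthogonal matrix with first row $v$, and expand along that row. Its entries have size at most $t$. By the Cauchy–Binet formula, each cofactor has size at most $\sqrt{n+1}\,V$. The norming property now gives $|\Delta|\le C_0(n+1)^{3/2}tV$, which proves the claim.

**Induction over layers.** We build a trunk and assign to each unit $\phi$ of the network an attached unit $\hat\phi$ with $\|\phi-\hat\phi\|_X\le Cs$. In the first layer take $\hat\phi=\phi$.

Suppose layer $l<L$ has been treated. Its approximants are $Cs$-degenerate. Select $n$ of them as above and make these layer $l$ of the trunk. Each original unit of layer $l$ is then within $Cs$ of a combination of the selected units with coefficients in $[-1,1]$.

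Substitute these combinations into layer $l+1$. By the $\ell_1$ bound, the new weights lie in $[-B,B]$ and each pre-activation changes by at most $BCs$. All pre-activations stay in a bounded interval that does not depend on the widths, and $\sigma$ is Lipschitz there. This completes the induction.

Finally, the approximants of $\mathcal H$ are $Cs$-degenerate. One more selection proves the lemma. ∎

## C Recovery Analysis

### C.1 Proof of Theorem 1

Each almost sure statement below is intersected over all widths and all integers $B$. Given $\Theta$, choose $B$ so that its networks are $B$-bounded and $\|a\|_1+|b|\le B$. Let $e(\theta)$ be the expression in parentheses in the theorem. It is continuous in $\theta$.

**Step 1: the backpropagated signal does not vanish.** Let $\zeta_l(x)$ be the gradient of $f_\theta(x)$ with respect to the pre-activations of layer $l$, and let $\zeta_{L+1}=1$.

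Suppose $e(\theta)=0$, so that the residuals vanish and $\operatorname{rank}\bar J\le n$. Apply Lemma 2(a) to $g(\theta,x)=f_\theta(x)-f^*(x)$. It shows that $\nabla_xf_\theta(x_i)\ne\nabla f^*(x_i)$ for at most $n$ indices. Almost surely $\nabla f^*(x_i)\neq0$ for all $i$. Hence $\nabla_xf_\theta(x_i)\ne0$ at $n'$ or more points. By the chain rule, every $\zeta_l$ is nonzero at these points.

The continuous function $\max_{|S|=n'}\min_{i\in S,\,l}\|\zeta_l(x_i)\|$ is thus positive on $\{e=0\}$. By compactness there are $e_0,\gamma_0>0$ such that it is at least $\gamma_0$ whenever $\theta\in\Theta$ and $e(\theta)\le e_0$.

For $e(\theta)>e_0$ the theorem holds by enlarging $C$. So fix $\theta$ with $e=e(\theta)\le e_0$, and fix a maximizing set $S$.

**Step 2: each layer is degenerate.** Let $\mathcal B$ consist of all blocks of distinct points indexed by $S$. The gradient with respect to the weights leaving layer $l$ is $\zeta_{l+1}(x)h_l(x)^\top$. On a block, the Gram matrix of these gradients is the entrywise product $G_\zeta\circ G_h$ of the Gram matrices of $\zeta_{l+1}$ and $h_l$. The Schur product theorem gives
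$$G_\zeta\circ G_h\succeq\lambda_{\min}(G_h)\operatorname{diag}(G_\zeta)\succeq\gamma_0^2\lambda_{\min}(G_h)I .$$
The left side is the Gram matrix of a submatrix of $\bar J$ with $n+1$ rows. Its least eigenvalue is therefore at most $s_{n+1}(\bar J)^2\le e^2$. It follows that each layer is $(e/\gamma_0)$-degenerate.

**Step 3: the blocks are norming.** Apply Lemma 3(a) to linear combinations of $n+1$ attached units with coefficients in $[-1,1]$. Do this for each of the finitely many possible sets $S$, all of size $n'>p$. By scaling, every linear combination $\phi$ of such units satisfies $\|\phi\|_X\le C\max_{i\in S}|\phi(x_i)|$.

As a function of any one of its points, $\det[\phi_j(x_i)]$ is such a combination. Moving the points into $\{x_i:i\in S\}$ one at a time shows that $\mathcal B$ is $C^{n+1}$-norming.

**Step 4: identification.** Apply Lemma 4 with $\mathcal H$ equal to the last layer. It gives $\hat f=\sum_j\gamma_j\phi_j+b$, with coefficients in $[-B,B]$, such that $\|f_\theta-\hat f\|_X\le Ce$. The functions $\hat f-f^*$ form an analytic family with at most $p<N$ parameters. By Lemma 3(a),
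$$\|\hat f-f^*\|_X\le C\max_i|\hat f(x_i)-f^*(x_i)|\le Ce .$$
This proves the inequality. For the last statement take $\Theta=\{\theta\}$. ∎

### C.2 Proof of Theorem 2

In $\theta^\circ$, every added unit is the constant $\sigma(0)$ and has zero backpropagated signal. So each added coordinate of $\nabla_\theta f_{\theta^\circ}(x)$ is either zero or $\sigma(0)$ times the derivative with respect to a bias of the teacher. The coordinates therefore span a space of analytic functions of dimension at most $n$.

Evaluation at the $n$ support points is almost surely injective on this space, because a suitable minor is a nonzero analytic function of the points. Hence $\ker J\subseteq\ker J'$, that is, $J'=\Lambda J$ for some matrix $\Lambda$. It follows that $\|J'(I+\beta J^\top J)^{-1}\|\le C/\beta$ at $\theta^\circ$.

Both $\theta^\circ$ and $\hat\theta$ lie in $\Theta_\nu$. Applying Lemma 1 to each gives
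$$s_{n+1}(\bar J(\hat\theta))\le C\big(1/\beta+\alpha\beta^2+\nu\sqrt\beta/\alpha\big).$$
Also $|f_{\hat\theta}(x_i)-f^*(x_i)|\le2\nu\le2\nu\sqrt\beta/\alpha$. Theorem 1 finishes the proof. ∎

### C.3 Proof of Proposition 1

Almost surely $f^*$ is affine with nonzero gradient near each $x_i$. Near $(\theta,x_i)$, the residual then equals one of countably many polynomials, determined by the widths and the activation patterns. Apply Lemma 2(a) to every choice of these polynomials. As in Step 1 above, the set $S=\{i:\nabla_xf_\theta(x_i)\ne0\}$ has at least $N-n$ elements.

On $S$ all the vectors $\zeta_{l+1}(x_i)$ are nonzero. Independent vectors $h_l(x_i)$ therefore give independent matrices $\zeta_{l+1}(x_i)h_l(x_i)^\top$, so each layer has rank at most $n$ on $S$. In each layer keep at most $n$ units that span the others on $S$, and merge the outgoing weights accordingly. The resulting network $\hat f$ agrees with the labels on $S$.

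ReLU networks of width $n$ and depth $L$ have pseudodimension $O(pL\log p)$ (Bartlett et al., 2019). The sets $\{\hat f>f^*\}\cup\{\hat f<f^*\}$ thus have VC dimension $v=O(pL\log p)$. The relative VC inequality bounds the probability of every such set by twice its empirical frequency plus $C(v\log N+\log(1/\delta))/N$. The empirical frequency is at most $n/N$. ∎

## D Generalization Analysis

Put $\lambda=1/\beta$. For an episode, let $A$ be the $(n+1)\times W$ matrix with rows $h(x_i)^\top$, and let $H$ consist of its first $n$ rows. Let $y$ be the vector of labels and $y^*$ the vector of noiseless labels. Define
$$c=(HH^\top+\lambda I)^{-1}Hh(x_{n+1}),\qquad v=(-c,1),\qquad z=A^\top v .$$
Solving the lower-level ridge problem gives
$$\operatorname{err}(\theta;\tau)=a^\top z-v^\top y.\tag{1}$$
Among vectors with last coordinate $1$, the vector $v$ minimizes
$$Q(v)=\|A^\top v\|^2+\lambda\|v\|^2 .$$

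We use Lemma 3(a) for finitely many families, none of which depends on $W,\alpha,\beta$ or $\nu$. With probability at least $1-\delta$, their random constants and those of Appendix D.2 all lie below a deterministic bound. We work on this event.

### D.1 Proof of Theorem 3(a)

**Step 1: the features are close to rank $n$ everywhere.** Let $\eta=\sqrt{2F_\alpha(\theta)}$. Perturbing $a$ along $\pm z_m$ in (1) shows that every training episode satisfies
$$|\operatorname{err}(\theta;\tau_m)|+\alpha\|z_m\|\le\eta.\tag{2}$$
Let $\mathcal B$ consist of the $M$ training blocks. It is norming, by Lemma 3(a) applied to the determinants. Since $\|v_m\|\ge1$, inequality (2) shows that the set of all units is $(\eta/\alpha)$-degenerate.

Lemma 4 gives attached units $\phi=(\phi_1,\dots,\phi_n)$ and a $W\times n$ matrix $\Gamma$ such that each coordinate of $h-\Gamma\phi$ is at most $C\eta/\alpha$ in absolute value on $X$. Let hats denote quantities computed from the features $\Gamma\phi$. Then, on every episode,
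$$\|A-\hat A\|\le\kappa\sqrt\lambda,\qquad\kappa=C\sqrt{W\beta}\,\eta/\alpha ,$$
where we take $C\ge1$. If $\kappa>1/2$, the claimed bound is trivial. Assume $\kappa\le1/2$.

**Step 2: the two adapted predictors are close.** We have $|\sqrt Q-\sqrt{\hat Q}|\le\kappa\sqrt{\hat Q}$, and so $|Q-\hat Q|\le3\kappa\hat Q$. The associated bilinear forms then satisfy
$$|Q(u,u')-\hat Q(u,u')|\le3\kappa\sqrt{\hat Q(u)\hat Q(u')}.$$
The vector $u=v-\hat v$ has last coordinate zero, so optimality gives $Q(v,u)=\hat Q(\hat v,u)=0$. Hence
$$\hat Q(u)=\hat Q(v,u)-Q(v,u)\le3\kappa\sqrt{\hat Q(v)\hat Q(u)}.$$
In addition, $\sqrt{\hat Q(v)}\le2\sqrt{Q(v)}\le2\sqrt{Q(\hat v)}\le3\sqrt{\hat Q(\hat v)}$. With $\rho=\hat Q(\hat v)/\lambda\ge1$, we obtain
$$\|v-\hat v\|\le9\kappa\sqrt\rho,\qquad\|\hat v\|\le\sqrt\rho,\qquad\|z\|\le\tfrac32\sqrt{\lambda\rho}.\tag{3}$$
The labels are bounded, so
$$|v^\top y-\hat v^\top y^*|\le C(\kappa+\nu)\sqrt\rho.\tag{4}$$

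**Step 3: a bound on $\rho$.** Let $\Sigma=\hat A\hat A^\top+\lambda I$. Let $D(\tau)>0$ be its leading $n\times n$ minor, and put $D^*=\sup_\tau D(\tau)$. Minimizing the quadratic form gives $\hat Q(\hat v)=\det\Sigma/D$.

Since $\operatorname{rank}\hat A\le n$, the matrix $\Sigma$ has the eigenvalue $\lambda$. Each of its $n\times n$ principal minors is a value of $D$. Therefore
$$\frac1\lambda\le\operatorname{tr}\Sigma^{-1}\le\frac{(n+1)D^*}{\det\Sigma},\qquad\text{which gives}\qquad\rho\le\frac{(n+1)D^*}{D}.\tag{5}$$

**Step 4: the compressed predictor generalizes.** Put $g(\tau)=D(\tau)\,\hat v^\top y^*$ and $G=\Gamma^\top\Gamma$. The vector $D\hat v$ is the last column of the adjugate of $\Sigma$. So $g$ and $D$ are homogeneous polynomials of degree $n$ in $(G,\lambda)$, with coefficients that are analytic in $\tau$ and in the parameters of $\phi$.

Rescaling $(G,\lambda)$ into a fixed cube multiplies $g$ and $D$ by the same positive number. Both then belong to analytic families with at most $p$ parameters, ranging over a fixed compact set. Lemma 3 applies to them.

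Let $E=\eta+\kappa+\nu$. By (1) and (2), $|v_m^\top y_m|\le\eta+R\eta/\alpha\le CE$. Combining this with (4), (5) and $1\le\sqrt\rho\le\rho$ gives $|g(\tau_m)|\le CED^*$. By Lemma 3(a), we have $|g(\tau)|\le CED^*$ for every $\tau$.

Now apply Lemma 3(b) to $D$ under the test density. With probability at least $1-\delta$ we have $D^*\le CD(\tau)$. On that event $\rho\le C$ and $|\hat v^\top y^*|\le CE$. By (1), (3) and (4),
$$|\operatorname{err}(\theta;\tau)|\le R\|z\|+|v^\top y|\le C(\sqrt\lambda+E).$$
This is the claimed bound. ∎

### D.2 Proof of Theorem 3(b)

Pad the teacher with $j\ge0$ units and take $a=0$. The teacher's units and the constants span a space of analytic functions of dimension at most $n$. Almost surely, evaluation on each training support set is injective on this space. So each training episode has a vector $\tilde c$, independent of $j$, with $h(x_{n+1})=H^\top\tilde c$. Then
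$$\|c\|\le\|\tilde c\|,\qquad z=\lambda H^\top(HH^\top+\lambda I)^{-1}\tilde c .$$

Padding adds $j\sigma(0)^2\mathbf 1\mathbf 1^\top$ to $HH^\top$. For $j\ge1$ the range of this matrix is fixed and the matrix is nondecreasing in $j$. Its nonzero eigenvalues are therefore bounded below uniformly in $j$, and $\|z\|\le C\lambda$.

Write $y^*=A\tilde\omega$, where $\tilde\omega$ is $\omega$ padded with zeros. By (1), the error at the perturbed head $\epsilon$ is
$$(\epsilon-\tilde\omega)^\top z-v^\top(y-y^*).$$
Its absolute value is at most $C((1+\alpha)\lambda+\nu)$. Summing the squares over the $M$ episodes proves the claim. ∎

## E Proofs for the Baselines

We use the following fact (Sussmann, 1992). For $\tanh$ and for the logistic function, the constant $1$ and the functions $\sigma(u_j^\top x+b_j)$ are linearly independent, provided that all $u_j\ne0$ and the pairs $(u_j,b_j)$ are distinct up to sign.

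### E.1 Proof of Proposition 2

The $B$-bounded units span an infinite-dimensional space. Otherwise the span would be closed under differentiation in the weights. It would then contain $(x^{(1)})^j\sigma^{(j)}(b)$ for all $j$ and all small $b$, which is impossible because $\sigma$ is not a polynomial.

Let $\varphi$ list $(M+1)(n+1)$ independent units. Their evaluation matrix on the training inputs and the inputs of one test episode is almost surely invertible. Repeat each unit $k$ times and restrict attention to heads that weight the copies equally. This is isometric to using the features $\sqrt k\,\varphi$.

Choose $a^\circ$ so that $a^{\circ\top}\varphi$ fits all training labels. Let $\xi$ be standard Gaussian in the $(n+1)$-dimensional space orthogonal to all training features, and set $a=a^\circ/\sqrt k+\xi$. On each training task the lower-level objective is strictly convex and symmetric about $a$. Its minimizer is thus $a$, and the objective in (P) is zero.

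For a test episode, that space contains a unit vector $u$ orthogonal to the $n$ support features, and $u^\top\varphi(x_{n+1})\ne0$. Adding a multiple of $u$ to $a$ adds the same vector to the adapted head. Given the episode and the other components of $\xi$, the query prediction is therefore Gaussian with variance $k\,(u^\top\varphi(x_{n+1}))^2$.

Hence $\Pr[|\operatorname{err}|\le t]\to0$ as $k\to\infty$. The same holds conditionally on $\|\xi\|\le R/2$, an event of fixed positive probability. For large $k$, some such $\xi$ gives the required network. ∎

### E.2 Proof of Proposition 3

By Hoeffding's inequality, with the stated probability $\|x_i\|^2>d/6>x_i^\top x_j$ for all $i\ne j$. Take the units $\sigma(t(x_j^\top x-d/6))$ for $j\le N$, and let $t\to\infty$. Their evaluation matrix tends to the identity, so bounded output weights interpolate the labels. The derivatives with respect to the hidden parameters tend to zero. Thus $\bar J\bar J^\top\to\mathbf 1\mathbf 1^\top+I$, and some interpolator has $\|\bar J\|^2<N+2$. Let $\Theta$ contain it.

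By linear independence, every representation of $f^*$ contains a unit $\sigma(\pm x^{(1)})$, which exceeds $1/4$ on $X$. The columns of $\bar J$ for its output weight and for the output bias give
$$\|\bar J\|^2\ge\|\bar J^\top\mathbf 1\|^2/N\ge N+N/16\ge N+2 .$$

So no minimizer of $\|\bar J\|$ over $\Theta_0$ represents $f^*$. These minimizers form a compact set. The SAM loss equals $\frac12\alpha^2\|\bar J\|^2+O(\alpha^3)$ uniformly on $\Theta_0$, so its minimizers approach that set as $\alpha\to0$. ∎

### E.3 Proof of Proposition 4

Let $w=\lceil\sqrt{N+1}\rceil$. For a $w\times w$ matrix $V$, define
$$g_V(x)=\sum_{j=1}^w\sigma\Big(j\,\sigma(x^{(1)})+\sum_{i=1}^wV_{ji}\,\sigma(i\,x^{(2)})\Big).$$
At $V=0$, the derivative with respect to $V_{ji}$ is $\sigma'(j\sigma(x^{(1)}))\,\sigma(ix^{(2)})$. These $w^2$ functions are products of two independent families in separate variables, so they are independent. Hence $V\mapsto g_V$ is injective near zero.

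Since $w^2>N$, the Borsuk–Ulam theorem gives a small $V\ne0$ such that $g=g_V-g_{-V}$ vanishes at all $N$ inputs. By injectivity, $g\not\equiv0$. The function
$$f=f^*+t\,\big(\sigma(2g)-2\sigma(g)\big)$$
is a network with widths $w+1$, $2w+1$ and $3$. It interpolates the data, and $\|f-f^*\|_X\to\infty$ as $t\to\infty$.

The derivative of $\sigma(2g)-2\sigma(g)$ at $g=0$ is zero. At the sample points, the backpropagated signal in the first two layers is therefore supported on the teacher's units. The numbers of nonzero columns of $\bar J$ in the three hidden layers and the output layer are at most $d+1$, $w+2$, $3(2w+2)$ and $4$. Their sum is $d+7w+13$. ∎
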